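\documentclass[letterpaper,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\Unif}{\mathcal{U}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bet}{\bm{\eta}}

\begin{document}
\title{Gaussian-Mixture Steering Without the Pair Draw:\\
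How Many Spare States Does an Affine Policy Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This letter asks whether the labels of a previewed Gaussian-mixture disturbance can replace the random draw of a component pair used in mixture steering.
We consider a controllable linear time-invariant system with $n$ states, $d$ independent outputs, and i.i.d.\ disturbances.
The policy is a single affine law that depends only on time and on the current label, true or estimated.
The horizon is free and the inputs are unconstrained.
We prove that such policies attain the weights, means, and covariances of every output mixture whose component covariances exceed a fixed noise floor if and only if $n\ge d+\min(d,2)$.
The same condition decides whether they approximate every output distribution of finite variance, up to convolution with the floor noise.
Below this threshold, some targets remain a fixed distance away for all gains and horizons.
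For the full state, a label-indexed affine compensator of order two can therefore replace the draw, while order one is insufficient when $n\ge2$.
The results concern feasibility and give no bound on the cost.
\end{abstract}

\section{Introduction}\label{sec:intro}

This letter studies the terminal distributions that one affine policy can produce when it sees a label of the disturbance before acting.
The setting is that of Sivaramakrishnan, Pilipovsky, and Phillips~\cite{source}, who steer between Gaussian mixture models (GMMs) under previewed GMM noise.
Their controller uses two random indices.
A pair of boundary components, drawn by the controller, divides the mass among the terminal modes.
The label of the disturbance selects the gain and the feedforward.
As noted in~\cite{source}, the labels alone already make the terminal state a mixture, with one component for each label history.
We ask whether that mixture can be shaped into the target, so that no pair has to be drawn.

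Affine steering is well understood at the level of two moments.
Optimal policies are given in~\cite{liu2025}, reachable covariances in~\cite{liuReach}, and Markov jump systems are treated in~\cite{wang2026}.
Mixture boundary conditions are met by randomizing among affine policies, either once~\cite{balci2024,kumagai2024} or at every step~\cite{rapakoulias2026}.
A single affine policy is fitted to a target density numerically in~\cite{cf2022}, and~\cite{qi2026} points out that a scalar affine map cannot change the magnitude of skewness.
These works do not determine when a label-indexed affine policy can assign a distribution.

The closed loop is a composition of independent random affine maps~\cite{diaconis1999}.
Such compositions approximate arbitrary compactly supported measures when the number of maps and their probabilities are free~\cite{forte1995}, but here the disturbance fixes both.
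The closed loop also defines a read-once algebraic branching program.
We borrow from that literature the rank bound across a cut~\cite{nisan1991} and the idea of computing in a few registers~\cite{benor1992}.
Limits of narrow branching programs can be more expressive than the programs themselves~\cite{bringmann2018}, so an obstruction has to withstand approximation as well as unbounded gains and horizons.

\textit{Our main result is that, over a free horizon and above a noise floor, one label-indexed affine policy can attain every output mixture of a controllable time-invariant system exactly when at least two states are left unconstrained, or at least one if the output is scalar.}
Sufficiency is constructive and runs a sampling algorithm in the spare states.
Necessity combines the rank bound with a stopping-time argument, and holds even for fully actuated, time-varying systems.
We deduce the least order of a compensator that replaces the draw for the full state.

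\section{Preliminaries and Problem Formulation}\label{sec:prelim}

\subsection{Notation}

We write $[M]:=\{1,\dots,M\}$ and $\Sym^d$ for the symmetric $d\times d$ matrices.
A random vector $\bfx$ has law $\Law(\bfx)$ and norm $\|\bfx\|_{L^2}:=(\E\|\bfx\|^2)^{1/2}$.
Convolution is $*$, the uniform law on a finite set $P$ is $\Unif(P)$, and $W_2$ is the quadratic Wasserstein distance.
A GMM has finitely many components, with positive weights and positive-definite covariances.

\subsection{Problem Statement}

Consider
\begin{equation}\label{eq:sys}
 \bfx_{k+1}=A\bfx_k+B\bfu_k+G\bfw_k,\qquad \bfy_k=H\bfx_k,
\end{equation}
with $\bfx_k\in\R^n$, $\bfu_k\in\R^m$, and $\bfy_k\in\R^d$, $d\ge1$.

\begin{assum}\label{as:noise}
The laws of $\bfx_0$ and $\bfw_k$ are GMMs.
A label $J_k\in[M]$, $M\ge2$, is known when $\bfu_k$ is chosen.
The pairs $(J_k,\bfw_k)$ are i.i.d.\ and independent of $\bfx_0$, and $\alpha_l:=\Pr(J_k=l)>0$ for all $l$.
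\end{assum}

The label may be the true mixture component, as in the synthesis of~\cite{source}, or the value of a fixed assignment rule at $\bfw_k$, as in its implementation.
We set $\alpha:=\min_l\alpha_l\le1/M\le1/2$.

\begin{assum}\label{as:ctrb}
The pair $(A,B)$ is controllable and $H$ has rank $d$.
\end{assum}

A \emph{draw-free policy} with horizon $T$ has the form
\begin{equation}\label{eq:policy}
 \bfu_k=K_k(J_k)\bfx_k+v_k(J_k),\qquad 0\le k<T.
\end{equation}
This is the class that~\cite{source} applies to each drawn pair, with the state mean absorbed into the feedforward.

\begin{defn}
A \emph{target} is a list $\{\alpha^f_j,\mu^f_j,\Sigma^f_j\}_{j\in[N_f]}$ of GMM parameters on $\R^d$.
A policy \emph{attains} it if $\Law(\bfy_T)=\sum_j\alpha^f_j\nu_j$ for some laws $\nu_j$ with means $\mu^f_j$ and covariances $\Sigma^f_j$.
\end{defn}

For $H=I_n$, this is the terminal constraint of~\cite[Problem~1]{source} without its reference to a drawn pair.

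The last disturbances cannot in general be rejected.
To account for them, fix a \emph{deadbeat tail}: a policy \eqref{eq:policy} with some horizon $q$ and label-independent gains such that
\begin{equation}\label{eq:tail}
 H\Phi=0,\qquad \Phi:=(A+BK_{q-1})\cdots(A+BK_0).
\end{equation}
One exists by controllability.
Its terminal output $\bet$ does not depend on the initial state, and we call $\Sigma_\eta:=\Cov(\bet)$ the \emph{floor}.
Section~\ref{sec:law} shows that a pair draw attains every target with all $\Sigma^f_j\succ\Sigma_\eta$.

If $HB$ has rank $d$, a one-step tail gives
\begin{equation}\label{eq:onestep}
 \bet=HG\big(\bfw_0-\E[\bfw_0\mid J_0]\big).
\end{equation}
This floor is sharp.
Indeed, conditioning on the past, the pair, and $J_{T-1}$ shows that the covariance of $\bfy_T$ given a drawn pair is always at least $\Sigma_\eta$.

\begin{problem}\label{prob:main}
Determine when every target with all $\Sigma^f_j\succ\Sigma_\eta$ is attained by a draw-free policy over some horizon.
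\end{problem}

The answer depends only on the dimensions.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:noise} and~\ref{as:ctrb} hold and fix any deadbeat tail.
With the horizon free, the following are equivalent.
\begin{enumerate}
\item[(a)] $n\ge d+\min(d,2)$.
\item[(b)] For every law $\rho$ on $\R^d$ with finite second moment, $\rho*\Law(\bet)$ is a $W_2$-limit of laws $\Law(\bfy_T)$ under draw-free policies.
\item[(c)] Every target with all $\Sigma^f_j\succ\Sigma_\eta$ is attained by a draw-free policy.
\end{enumerate}
\end{thm}

Section~\ref{sec:method} proves that (a) implies (b) and (c).
Section~\ref{sec:reach} proves that both fail without (a).

\section{Control Law Generating a Mixture\\ from the Disturbance Labels}\label{sec:method}

\subsection{Control Law Synthesis}\label{sec:law}

We first separate the sampling task from the dynamics.
A \emph{program} acts on registers $r\in\R^n$, initially zero, by a finite list of instructions $r_i\leftarrow\ell^{\chi}(r)$.
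Each instruction has its own index $i$, its own affine functions $\ell^0,\ell^1$, and a fresh coin $\chi\in\{0,1\}$ with $\Pr(\chi=1)=\alpha$.
The \emph{result} $\bxi$ is the final value of $(r_1,\dots,r_d)$.

By Gaussian elimination, any linear map of the registers takes $O(n^2)$ instructions that ignore their coins.
For $S\succ0$, let $U_S$ be the upper-triangular matrix with positive diagonal and $U_SU_S^\intercal=S$.
If $S_0:=\Cov(\bxi)\succ0$, then overwriting $r_1,\dots,r_d$ in this order changes the result to
\begin{equation}\label{eq:adjust}
 \bxi_\theta:=\mu+U_SU_{S_0}^{-1}(\bxi-\E\bxi),\qquad\theta=(\mu,S),
\end{equation}
which has mean $\mu$ and covariance $S$.
These $d$ instructions depend continuously on $\theta$.

\begin{prop}\label{prop:sim}
Let Assumptions~\ref{as:noise} and~\ref{as:ctrb} hold, let a program with $L$ instructions have result $\bxi$, and let $\varepsilon>0$.
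Some draw-free policy with horizon $T=n(L+c_n)+q$, where $c_n$ depends only on $n$, satisfies
\begin{equation}\label{eq:sim}
 W_2\big(\Law(\bfy_T),\,\Law(\bxi)*\Law(\bet)\big)\le\varepsilon.
\end{equation}
If $\Cov(\bxi)\succ0$, the policy can be chosen so that the two laws in \eqref{eq:sim} also have the same mean and covariance.
\end{prop}

\begin{proof}
By Heymann's lemma~\cite{heymann1968}, $(A+BK^\circ,Bu^\circ)$ is controllable for some $K^\circ$ and some $u^\circ\in\R^m$.
Work in its companion coordinates.
One step of \eqref{eq:policy} can then realize
\begin{equation}\label{eq:shift}
 x\mapsto\big(x_2,\dots,x_n,\ell(x)\big)+G\bfw_k
\end{equation}
for any affine function $\ell$, which may depend on $J_k$.

Group the steps into blocks of length $n$ and ignore the additive noise for the moment.
A block with $\ell=0$ erases the state, and a block with $\ell=x_1/\sigma$ divides it by $\sigma$.
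The choice $\ell=x_1$ rotates the coordinates.
A block that makes this choice at every step except the $i$th can therefore execute any instruction on register $i$.
Its coin indicates whether the label at step $i$ equals a fixed label of probability $\alpha$.

The polynomial $K\mapsto\det(A+BK)$ is nonzero, since the rotation is invertible.
Given $\delta>0$, we may thus perturb the gains of the tail so that $\Phi$ is invertible, $\|H\Phi\|\le\delta$, and the output $\bet'$ from the zero state satisfies $\|\bet'-\bet\|_{L^2}\le\delta$.
Let $V$ be a right inverse of $H\Phi$, and extend the program so that it ends with $r=V\bxi$.

For $\sigma\ge1$, the policy erases the state, runs the extended program with all constant terms multiplied by $\sigma$, divides by $\sigma$, and applies the perturbed tail.
Before the division, the state is $\sigma V\bxi+\bfe$, where the noise response $\bfe\in L^2$ does not depend on $\sigma$.
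The division block adds a noise response $\bfe'$ with $\|\bfe'\|_{L^2}\le n\|G\bfw_0\|_{L^2}$, because its steps have norm at most one.
Hence
\begin{equation}\label{eq:error}
 \bfy_T-\bxi-\bet=H\Phi(\bfe/\sigma+\bfe')+\bet'-\bet.
\end{equation}
Here $\bxi$ and $\bet$ come from disjoint steps and are independent.
Choosing $\delta$ small and then $\sigma$ large gives \eqref{eq:sim}.

For the last claim, let $\Theta\subset\R^d\times\Sym^d$ be a closed ball of radius $R$ about $\theta_0:=(\E\bxi,\Cov(\bxi))$.
Take $R$ so small that $S\succ0$ and $\|\bxi_\theta-\bxi\|_{L^2}\le\varepsilon/2$ on $\Theta$.
Apply the construction to the programs \eqref{eq:adjust}.
By compactness, one choice of $\delta$ and $\sigma$ makes \eqref{eq:error} uniformly small on $\Theta$, and at most $\varepsilon/2$ in $L^2$.
The mean and covariance of $\bfy_T$ are then $\theta+(\E\bet,\Sigma_\eta)+\Delta(\theta)$, with $\Delta$ continuous and $\|\Delta\|\le R$.
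By Brouwer's theorem, $\theta\mapsto\theta_0-\Delta(\theta)$ has a fixed point in $\Theta$, and there the moments match.
Padding with instructions $r_1\leftarrow r_1$ gives the stated horizon.
\end{proof}

For any $n\ge d$, we can load $d$ coins into $d$ registers and apply \eqref{eq:adjust}.
Proposition~\ref{prop:sim} then attains any one mean and covariance $\Sigma^f_j\succ\Sigma_\eta$, from any initial state and over a horizon that does not depend on $j$.
Drawing $j$ with probability $\alpha^f_j$ attains every target in Problem~\ref{prob:main}.

\subsection{Sampling in the Spare States}\label{sec:sampling}

To remove the draw, we need coins of other biases.
As in classical random number generation~\cite{knuth1976}, we obtain them from a digit expansion, here in the base $1/(1-\alpha)$~\cite{renyi1957}.

Let $z$ be a register and let $f_0,f_1$ be affine functions of the other registers.
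Fix bits $b_1,\dots,b_L$.
Execute $z\leftarrow f_0$ and then $L$ instructions, the $i$th of which sets $z\leftarrow f_{b_i}$ if its coin is $1$ and keeps $z$ otherwise.
The probability $\beta$ that the latest assignment was $f_1$ evolves by
\begin{equation}\label{eq:digits}
 \beta\mapsto(1-\alpha)\beta+\alpha b_i.
\end{equation}
Since $\alpha\le1/2$, the images of $[0,1]$ under these two maps cover $[0,1]$.
Every probability is thus the image of some point of $[0,1]$ under $L$ of them, and starting from $0$ instead changes it by at most $(1-\alpha)^L$.
Up to this error, we can choose between $z=f_1$ and $z=f_0$ with any prescribed probability, independently of the past.

Now consider a law $\sum_{i\in[N]}\beta_i\delta_{p_i}$ on $\R^d$ with all $\beta_i>0$.
If $n\ge d+2$, use registers $\xi\in\R^d$ and $z,z'\in\R$, and set $z'\leftarrow1$.
For $i=1,\dots,N-1$, set $z$ to $z'$ with probability $\beta_i/(\beta_i+\dots+\beta_N)$ and to $0$ otherwise, and execute
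\begin{equation}\label{eq:stick}
 \xi\leftarrow\xi+zp_i,\qquad z'\leftarrow z'-z.
\end{equation}
Finish with $\xi\leftarrow\xi+z'p_N$.
The register $z'$ equals $1$ until a point has been selected and $0$ afterwards, so this is stick-breaking.

If $d=1$ and $n=2$, set $\xi\leftarrow p_1$.
For $i=2,\dots,N$, set $z$ to $p_i$ with probability $\beta_i/(\beta_1+\dots+\beta_i)$ and to $\xi$ otherwise, and execute $\xi\leftarrow z$.

In both cases the result lies in $\{p_1,\dots,p_N\}$, and its law is within $N(1-\alpha)^L$ of the desired one in total variation.
For a fixed system, accuracy $\varepsilon$ in the weights thus takes a horizon $O(N\log(N/\varepsilon))$.

\begin{prop}\label{prop:suff}
In Theorem~\ref{thm:main}, (a) implies (b) and (c).
\end{prop}

\begin{proof}
Finitely supported laws are $W_2$-dense, so the laws of the results above are too.
Proposition~\ref{prop:sim} gives (b).

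For (c), set
\[
 \rho_j:=\Ncal(\mu^f_j-\E\bet,\ \Sigma^f_j-\Sigma_\eta),\qquad \rho:=\textstyle\sum_j\alpha^f_j\rho_j,
\]
and $\nu:=\rho*\Law(\bet)$.
Choose programs whose results converge to $\rho$ in $W_2$.
By \eqref{eq:adjust}, we may give them the mean and covariance of $\rho$ without affecting the limit.
Proposition~\ref{prop:sim} yields draw-free output laws $\nu^i\to\nu$ in $W_2$, all with the mean and covariance of $\nu$.
It remains to split $\nu^i$ into components.

The law $\rho_j*\Law(\bet)$ has mean $\mu^f_j$, covariance $\Sigma^f_j$, and a positive continuous density $f_j$.
Let $\omega_j:=\alpha^f_jf_j/\sum_{j'}\alpha^f_{j'}f_{j'}$.
Let $\phi(y)$ be the vector of monomials of degree at most two, let $\psi(y):=\max(1-\|y\|,0)$, and define
\[
 b^i_j:=\int\omega_j\phi\,d(\nu-\nu^i),\qquad
 \Gamma^i:=\int\psi\,\phi\phi^\intercal d\nu^i.
\]
Matching moments gives $\sum_jb^i_j=0$.
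Convergence in $W_2$ gives $b^i_j\to0$ and $\Gamma^i\to\int\psi\phi\phi^\intercal d\nu\succ0$.
The functions
\[
 \omega^i_j:=\omega_j+\psi\,\phi^\intercal(\Gamma^i)^{-1}b^i_j
\]
therefore sum to one over $j$.
They are nonnegative for large $i$, since $\omega_j$ has a positive minimum on the unit ball.
Finally, $\int\omega^i_j\phi\,d\nu^i=\int\omega_j\phi\,d\nu$, so $\nu_j:=\omega^i_j\nu^i/\alpha^f_j$ are probability laws with the required moments.
\end{proof}

\section{Terminal Mixture Reachability\\ with Fewer Spare States}\label{sec:reach}

Condition (a) fails exactly when
\begin{equation}\label{eq:few}
 n\le d+1\quad\text{and}\quad n\le2d-1.
\end{equation}
We show that many equally weighted, well-separated modes are then out of reach.
Call a finite set $P\subset\R^d$ \emph{generic} if it has the following properties.
\begin{enumerate}
\item[(G1)] Any $d+1$ of its points are affinely independent.
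\item[(G2)] If $d\ge2$, the differences $p-p'$ of distinct two-point subsets $\{p,p'\}\subset P$ are not parallel.
\item[(G3)] Any $2d+1$ or fewer vectors $(p_i,p_i')\in\R^{2d}$, formed from points of $P$ that are all distinct, are affinely independent.
\end{enumerate}
Each violation makes a nonzero polynomial in the coordinates vanish, so almost every $P$ is generic.

\begin{prop}\label{prop:nec}
Let Assumption~\ref{as:noise} and \eqref{eq:few} hold, and let $P$ be generic with $N\ge24(d+3)/\alpha^3$ points.
There is $\delta>0$ such that
\begin{equation}\label{eq:gap}
 W_2\big(\Law(\bfy_T),\Unif(\sigma P)\big)\ge\delta\sigma
\end{equation}
for every $\sigma>0$, every horizon, and every draw-free policy.
This remains true if $A$, $B$, and $G$ vary with time.
\end{prop}

We first treat the recursion without additive noise.

\subsection{An Obstruction for Label Histories}

Given affine maps $g^l_k:\R^n\to\R^n$, an affine map $g_T:\R^n\to\R^d$, and $x^\circ\in\R^n$, define on words of $T$ labels
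\begin{equation}\label{eq:F}
 F(l_0\cdots l_{T-1}):=g_T\circ g^{l_{T-1}}_{T-1}\circ\dots\circ g^{l_0}_0(x^\circ).
\end{equation}
The \emph{mass} of a set of words of equal length is its probability under independent labels with weights $\alpha_l$.

\begin{lem}\label{lem:words}
Let $n,d,P$ be as in Proposition~\ref{prop:nec}.
For all small enough $\varepsilon>0$, depending only on $P$, $n$, and $\alpha$, no function \eqref{eq:F}, of any length $T$, satisfies both
\begin{subequations}\label{eq:near}
\begin{align}
 \Pr\big(\operatorname{dist}(F,P)>\varepsilon\big)&\le\varepsilon^2,\label{eq:nearA}\\
 \Pr\big(\|F-p\|\le\varepsilon\big)&\le2/N\quad\text{for all }p\in P.\label{eq:nearB}
\end{align}
\end{subequations}
\end{lem}

The proof works backward in time.
It shows that most histories must already have determined their terminal point, with an error that does not grow with the number of steps.
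At time zero this is impossible.

\begin{proof}
Suppose that \eqref{eq:near} holds.
Set
\[
 D:=d+3,\qquad \kappa:=\alpha/(12D),\qquad\tau:=\kappa/D.
\]
Take $\varepsilon$ smaller than $1/N$, than $\tau^2/(14D)$, and than half the least distance between points of $P$.
For a complete word, let $c$ be the point of $P$ within $\varepsilon$ of $F$, and set $c:=\bot$ if there is none.
For a prefix $a$, let $h_a$ be the law of $c(ab)$ over a random suffix $b$.
Then $h_a=\sum_l\alpha_lh_{al}$, where the words $al$ are the \emph{children} of $a$.
By \eqref{eq:nearB} and Markov's inequality, for every length $t$, point $p\in P$, and $\gamma>0$,
\begin{equation}\label{eq:markov}
 \operatorname{mass}\{a:|a|=t,\ h_a(p)\ge\gamma\}\le2/(\gamma N).
\end{equation}

The state dimension enters through the following fact.

\emph{(R) Take $n+2$ prefixes of equal length, and a set $\Bcal$ of suffixes such that $c(ab)\ne\bot$ for all these $a$ and all $b\in\Bcal$. Then the functions $c(a\,\cdot):\Bcal\to\R^d$ are affinely dependent.}

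Indeed, for each $b$, $F(ab)$ is an affine function of the state reached after $a$.
The matrix whose row $a$ lists $1$ and all $F(ab)$, $b\in\Bcal$, thus has rank at most $n+1$.
After $F$ is replaced by $c$, each minor of order $n+2$ is $O(\varepsilon)$ and lies in a finite set.
Both the constant and the set depend only on $P$ and $n$, so the minors vanish for small $\varepsilon$.

A point $p\in P$ is \emph{heavy} for $a$ if $h_a(p)\ge1/3$.
Let $p(a)$ be a maximizer of $h_a$ on $P$.
We call a prefix $a$
\begin{itemize}
\item \emph{settled} if $h_a(p(a))\ge1-\tau$;
\item \emph{undecided} if $h_a(p(a))<1-3\kappa$ and $h_a(\bot)\le\tau$;
\item \emph{diffuse} if it has no heavy point;
\item \emph{regular} if $h_{a'}(\bot)\le\varepsilon$ for every initial segment $a'$ of $a$, including $a$.
\end{itemize}
Regular diffuse prefixes are undecided.
Along a random word, $h_a(\bot)$ is a martingale.
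By \eqref{eq:nearA} and Doob's inequality, the irregular prefixes of any length have mass at most $\varepsilon$.
A \emph{frame} at time $t$ is a set of $d+1$ settled prefixes of length $t$ with distinct points $p(a)$.

\smallskip
\emph{Step 1. If time $t$ has a frame, then (i) at most three points are heavy for some undecided prefix of length $t$, and (ii) any two regular diffuse prefixes of length $t$ satisfy $|h_a(p)-h_{a'}(p)|\le\kappa$ for all $p$.}

Let $a,a'$ be undecided.
Let $\Bcal$ consist of the suffixes that send each member of the frame to its own point and send neither $a$ nor $a'$ to $\bot$.
Its mass is at least $1-D\tau=1-\kappa$, so neither $c(a\,\cdot)$ nor $c(a'\cdot)$ is constant on $\Bcal$.

If $d=1$, then $n=1$.
Applied to the frame and $a$, (R) and (G1) make $c(a\,\cdot)$ constant.
There are thus no undecided prefixes, and the claim is trivial.

If $d\ge2$, apply (R) to the frame, $a$, and $a'$, which number $d+3\ge n+2$.
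By (G1) the dependence involves $a$ or $a'$, and since neither function is constant it involves both.
Hence
\[
 c(a'b)=\lambda\,c(ab)+v\quad\text{for all }b\in\Bcal,
\]
with a scalar $\lambda\ne0$.
By (G2), the map $y\mapsto\lambda y+v$ preserves every two-point set $\{p,p'\}$ of values of $c(a\,\cdot)$.
Either it is the identity, or $\lambda=-1$ and $v=p+p'$ for every such set, which leaves only two values.
Consequently, either $|h_a-h_{a'}|\le\kappa$ pointwise, or $h_a$ and $h_{a'}$ both give probability at least $1-\kappa$ to the same two points.
The second case is impossible for a diffuse prefix, which proves (ii).

For (i), fix $a$ and vary $a'$.
If no two points carry $1-\kappa$ of $h_a$, every heavy point of $a'$ has $h_a(p)\ge1/3-\kappa>1/4$, and at most three points do.
If two points carry $1-\kappa$ of $h_a$, each has $h_a>2\kappa$ and all others have $h_a\le\kappa$.
These two points are then unique, and in both cases they include all heavy points of $a'$.

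\smallskip
\emph{Step 2. If all times $t\ge s$ have frames, then $p(a)$ takes fewer than $7D$ values on the prefixes of length $s$ that are regular but neither settled nor diffuse.}

Otherwise choose $7D$ such prefixes with distinct $p(a)$.
By Step~1, at most three are undecided.
We may thus keep a set $\Acal$ of $7(d+2)$ of them with
\begin{equation}\label{eq:between}
 \tau<1-h_a(p(a))\le3\kappa.
\end{equation}
Let $\Bcal$ consist of the suffixes that send no member of $\Acal$ to $\bot$, so that $\Pr(\Bcal^c)\le7D\varepsilon$.
Since $21D\kappa<1$, some $b^\circ\in\Bcal$ has $c(ab^\circ)=p(a)$ for all $a\in\Acal$.
By (G1), any $d+1$ of the functions $c(a\,\cdot)$ on $\Bcal$ are therefore affinely independent.

Remove an affine basis from this family of functions, then a basis of what remains, and so on, seven times in all.
By (R), each basis has at most $d+2$ members, so at least $d+2$ functions are present before each removal.
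The seven affine spans are nested and have dimension $d$ or $d+1$.
Hence four disjoint bases $\Acal_1,\dots,\Acal_4$ have the same span.
The set
\[
 E:=\{b\in\Bcal: c(ab)\ne p(a)\text{ for some }a\in\Acal_i\}
\]
does not depend on $i$, because $b\in\Bcal\setminus E$ says that evaluations at $b$ and at $b^\circ$ agree on that span.
By \eqref{eq:between},
\begin{equation}\label{eq:E}
 \tau-7D\varepsilon\le\Pr(E)\le3D\kappa=\alpha/4.
\end{equation}

Reveal the suffix one label at a time, and stop at the first initial segment $e$ with $\Pr(E\mid e)>\alpha/4$.
Every suffix in $E$ is stopped.
One label multiplies a conditional probability by at most $1/\alpha$, so $\Pr(E\mid e)\le1/4$.

Suppose that $\Pr(\Bcal^c\mid e)\le\tau$.
Every $a$ in the four bases then has $h_{ae}(\bot)\le\tau$ and $h_{ae}(p(a))\ge3/4-\tau>1/2$.
By the union bound, each $\Acal_i$ contains an $a$ with
\[
 1-h_{ae}(p(a))>\alpha/(4D)=3\kappa.
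\]
These four prefixes $ae$ are undecided and have distinct heavy points, contrary to Step~1.

Thus $\Pr(\Bcal^c\mid e)>\tau$ at every stopping segment.
Summing over these segments and using \eqref{eq:E} gives
\[
 7D\varepsilon\ge\Pr(\Bcal^c)\ge\tau\Pr(E)\ge\tau(\tau-7D\varepsilon),
\]
which contradicts $\varepsilon<\tau^2/(14D)$.

\smallskip
\emph{Step 3. If all times $t\ge s$ have frames, then the unsettled prefixes of length $s$ have mass at most $24D/(\alpha N)$.}

Let $m_t$ be the mass of the prefixes of length $t$ that are diffuse or irregular.
A regular complete word is not diffuse, so $m_T\le\varepsilon$.
Let $s\le t<T$.
If all children of all regular diffuse prefixes of length $t$ are diffuse, then $m_t\le m_{t+1}$.
Otherwise some regular diffuse $a$ has $h_a(p)\ge\alpha/3$ for some $p$.
By Step~1(ii), every regular diffuse $a'$ of that length has $h_{a'}(p)\ge\alpha/3-\kappa\ge\alpha/4$, and \eqref{eq:markov} gives
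\[
 m_t\le\varepsilon+8/(\alpha N).
\]
By backward induction, this bound holds for $m_s$.
By Step~2 and \eqref{eq:markov}, the other unsettled prefixes of length $s$ have mass at most $42D/N$.
The claim follows from $\alpha\le1/2$, $D\ge4$, and $\varepsilon\le1/N$.

\smallskip
\emph{Step 4. If $s\ge1$ and all times $t\ge s$ have frames, then so does time $s-1$.}

By Step~3, the prefixes of length $s-1$ with an unsettled child have mass at most $24D/(\alpha^2N)\le1/2$.
To each other prefix $a$ attach the set $S_a:=\{p(al):l\in[M]\}$.
If $p\in S_a$, then $h_a(p)\ge\alpha/2$.
By \eqref{eq:markov}, the prefixes whose sets contain a given point have mass at most $4/(\alpha N)$.
We can therefore greedily select $DM$ prefixes with disjoint sets $S_a$, since earlier selections exclude mass at most $4DM^2/(\alpha N)\le1/6$.

Fix $l\ne1$, and suppose that $n+2$ selected prefixes have $p(al)\ne p(a1)$.
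As $2(n+2)\tau<1$, one suffix $b$ satisfies $c(a1b)=p(a1)$ and $c(alb)=p(al)$ for all of them.
By (R) with $\Bcal=\{1b,lb\}$, the vectors $(p(a1),p(al))$ are affinely dependent.
This contradicts (G3), because $n+2\le2d+1$.

Hence at most $(n+1)(M-1)$ selected prefixes have $|S_a|>1$.
At least $d+1$ remain.
Each has all its children settled at one point and is thus settled itself.
Their points are distinct, so they contain a frame.

\smallskip
By \eqref{eq:near}, $c$ takes at least $(1-\varepsilon^2)N/2\ge d+1$ values in $P$, so time $T$ has a frame.
By Step~4, time $0$ has one too.
This is impossible, since there is only one prefix of length zero.
\end{proof}

\subsection{Consequences for Steering}

\begin{proof}[Proof of Proposition~\ref{prop:nec}]
If no $\delta$ exists, then $\Law(\bfy_T/\sigma)$ converges weakly to $\Unif(P)$ along some sequence of policies, horizons, and scales.
The conditional mean $F:=\E[\bfy_T/\sigma\mid J_0,\dots,J_{T-1}]$ has the form \eqref{eq:F}, with $x^\circ=\E\bfx_0$, $g_T=H/\sigma$, and
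\[
 g^l_k(x)=(A+BK_k(l))x+Bv_k(l)+G\,\E[\bfw_k\mid J_k=l].
\]
We show that $\bfy_T/\sigma-F\to0$ in probability.

The law of $\bfw_k$ given $J_k=l$ is at most $1/\alpha$ times a GMM.
Hence one constant $c_0$ bounds the density and the variance of every projection on a unit vector of $\bfx_0$, or of $\bfw_k$ given $J_k=l$.
Given the labels, a coordinate of $\bfy_T/\sigma$ is a constant plus $\sum_i\gamma_iX_i$, where the $X_i$ are independent projections of this kind.
Its conditional variance is at most $c_0\|\gamma\|^2$.

We use the following result~\cite[Thm.~1.2]{rudelson2015}: if independent real variables $X_i$ have densities at most $c_0$ and $\gamma\ne0$, then $\sum_i\gamma_iX_i$ has density at most $\sqrt2c_0/\|\gamma\|$.
Fix $\zeta>0$.
When $\|\gamma\|\ge6c_0N\zeta$, the conditional probability that $\bfy_T/\sigma$ lies within $\zeta$ of $P$ is thus below $1/2$.
Therefore
\[
 \Pr(\|\gamma\|\ge6c_0N\zeta)\le2\,\Pr\big(\operatorname{dist}(\bfy_T/\sigma,P)>\zeta\big)\to0.
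\]
So $\|\gamma\|\to0$ in probability, and the conditional Chebyshev inequality gives $\bfy_T/\sigma-F\to0$ in probability.

It follows that $\Law(F)\to\Unif(P)$ weakly.
For any fixed small $\varepsilon$, \eqref{eq:near} eventually holds, contrary to Lemma~\ref{lem:words}.
Time invariance of $A,B,G$ was not used.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:suff}, it remains to refute (b) and (c) under \eqref{eq:few}.
Take $P=\{p_1,\dots,p_N\}$ as in Proposition~\ref{prop:nec} and fix $\Sigma\succ\Sigma_\eta$.
The law $\Unif(\sigma P)*\Law(\bet)$ is within $\|\bet\|_{L^2}$ of $\Unif(\sigma P)$ in $W_2$.
Any output law that attains the target $\{1/N,\sigma p_j,\Sigma\}_{j\in[N]}$ is within $(\tr\Sigma)^{1/2}$ of $\Unif(\sigma P)$.
For large $\sigma$, \eqref{eq:gap} excludes both.
\end{proof}

The case $H=I_n$ of~\cite{source} always violates (a), so the draw cannot simply be deleted there.
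Consider instead a \emph{compensator of order $n_c$}: a state $\bfz_k\in\R^{n_c}$ with $\bfz_0=0$, where $\bfu_k$ and $\bfz_{k+1}$ are affine in $(\bfx_k,\bfz_k)$ with coefficients indexed by $(k,J_k)$.

\begin{cor}\label{cor:comp}
Let Assumptions~\ref{as:noise} and~\ref{as:ctrb} hold with $H=I_n$.
With the horizon free, compensators of order $n_c$ attain every target with all $\Sigma^f_j\succ\Sigma_\eta$ if and only if $n_c\ge\min(n,2)$.
\end{cor}

\begin{proof}
Treat $\bfz_{k+1}$ as an additional input.
The augmented system is controllable, with $n+n_c$ states, output $\bfx_k$, and the same deadbeat tail.
Its initial state is a linear image of a GMM, which is all that the proofs above require.
Apply Theorem~\ref{thm:main}.
\end{proof}

The required order does not grow with the number of terminal components.
Two other features of the construction, its long horizon and its label-dependent gains, are needed however many states are spare.

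\begin{prop}\label{prop:limits}
Let Assumption~\ref{as:noise} hold.
\begin{enumerate}
\item[(i)] Fix $T$ with $TMm(n+1)+1<dN$.
For almost every $N$-point set $P$, no law with support $P$ is a weak limit of laws $\Law(\bfy_T/\sigma)$, $\sigma>0$, under draw-free policies.
\item[(ii)] Let $J_k$ be the true component label, and let $\alpha'$ be the least weight in the GMMs of $\bfx_0$ and $\bfw_k$.
If the gains in \eqref{eq:policy} do not depend on the label, then every centered scalar projection $X$ of $\bfy_T$ satisfies $\E X^4\le(3/\alpha')(\E X^2)^2$.
\end{enumerate}
\end{prop}

\begin{proof}
For (i), the proof of Proposition~\ref{prop:nec} shows that $\Law(F)$ would have the same limit.
Along a subsequence, the values of $F$ at $N$ fixed words would converge to the points of $P$.
These values are polynomials in $1/\sigma$ and the $TMm(n+1)$ policy coefficients.
Their limits thus lie in one of finitely many proper algebraic subsets of $\R^{dN}$.

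For (ii), $X$ is a sum of independent centered terms $X_i$, one from $\bfx_0$ and one from each step.
Each is Gaussian, possibly degenerate, given its component $l$.
Hence $\E[X_i^4\mid l]\le3\E[X_i^2\mid l]^2$ and $\E[X_i^2\mid l]\le\E X_i^2/\alpha'$, so each $X_i$ satisfies the bound.
So does $X$, since $\E X^4=\sum_i\E X_i^4+3\sum_{i\ne j}\E X_i^2\,\E X_j^2$.
\end{proof}

\section{Example}\label{sec:example}

Take the planar double integrator of~\cite{source} under zero-order hold, with $n=4$, $G=I_4$, and true labels of weights $(0.35,0.40,0.25)$.
Thus $\alpha=\alpha'=0.25$.

Let the output be the position, so that $d=2$ and (a) holds with equality.
The matrix $HB$ is invertible, and \eqref{eq:onestep} gives $\bet\sim\Ncal(0,0.05^2I_2)$.
By Theorem~\ref{thm:main}, every position GMM with component covariances above $0.05^2I_2$ is a $W_2$-limit of draw-free terminal laws, and its weights, means, and covariances can be attained exactly.
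This includes the position marginal of the three-component target in~\cite{source}.

It also includes the target with weights $(0.98,0.02)$, means $(0,0)$ and $(5,0)$, and covariances $0.04I_2$.
Its first coordinate has variance $0.53$ and, by Jensen's inequality, fourth central moment at least $0.02\cdot4.9^4$.
Any law attaining it therefore has kurtosis above $41$, whereas Proposition~\ref{prop:limits}(ii) allows at most $12$.
Label-dependent gains, which have a negligible effect in the experiment of~\cite{source}, are necessary to attain this target without a draw.

If one velocity is added to the output, then $d=3$ and (a) fails.
Proposition~\ref{prop:nec} gives unattainable targets with $24\cdot6\cdot4^3=9216$ components.
We have not optimized this number.

\section{Conclusion}

This letter determines when disturbance labels can take over the role of the pair draw in GMM steering.
For controllable time-invariant systems with i.i.d.\ noise and a free horizon, one affine policy attains every output mixture above the floor exactly when $n-d\ge\min(d,2)$.
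The construction inflates the state to protect its computation from noise, and we make no claim that it competes in cost with the convex synthesis of~\cite{source}.
The least cost of draw-free steering, and the smallest number of modes at which it fails below the threshold, remain open.

\end{document}
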